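# Uniqueness of Minimal Causal Variables in Temporal Intervened Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

An intervention on a multidimensional causal factor may change only a part of it. CITRIS (Lippe et al., 2022) calls this part the *minimal causal variable* and makes it the target of learning. In this paper, we ask whether this target is well defined. In general, it is not. A ball moving with Gaussian noise in two boxes has two incompatible minimal splits, and a process with twenty states contradicts the CITRIS identifiability theorem as stated. We then prove uniqueness under a geometric condition: the log-likelihood ratios are bounded and place the states at extreme points of their convex hull. Under this condition, the state factors uniquely into prime variables, and each minimal causal variable consists of the primes that its intervention changes. Every exact model recovers it, and approximate models recover it in the limit. The results allow arbitrary measurable encoders and need no derivative or rank assumptions. They rest on a theorem about convolutions: if two convolutions of compactly supported probability measures agree, then the convex hulls of the four supports have a common Minkowski refinement.

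## 1 Introduction

Causal representation learning aims to recover the variables of a system from entangled observations (Schölkopf et al., 2021). When these variables are multidimensional, an action need not affect the whole of one. Moving a ball from one box to another, for instance, may leave its position inside the box untouched. Lippe et al. (2022) therefore split each causal factor into two conditionally independent parts, of which only one responds to the intervention. The smallest responding part is the minimal causal variable.

This definition presumes that different splits fit together. If two invariant parts can be removed one at a time, it should be possible to remove both. Likewise, a learned factorization should differ from the true one only in how it groups common pieces. Both are statements of unique factorization, and neither follows from conditional independence. They are also out of reach of the usual differential arguments, since even the split of a position into a box and a relative position is discontinuous.

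We show that both statements can fail, and we give a condition on the true process under which both hold. We describe each state by its vector of log-likelihood ratios between different pasts and interventions. A factorization of the state writes this vector as a sum of independent terms. If the vector is bounded and always lies at an extreme point of its convex hull, we prove that all such sums are groupings of a single one.

Our contributions are the following:

- We show that minimal causal variables need not be unique, and that unique ones need not be identifiable, even under independent interventions.
- We prove that they exist, are unique, and are identifiable under the extreme-point condition. It covers additive-noise dynamics for angles, rotations, categorical variables, and heavy-tailed positions.
- We derive this from a refinement theorem for convex supports of convolutions, which gives unique factorization for bounded laws carried by extreme points.

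## 2 Preliminaries and Causal Assumptions

**Process.** We use the setting of temporal intervened sequences (TRIS) of Lippe et al. (2022). The observation $X$ is a measurable bijection of causal factors $C_1,\dots,C_K$ and noise $N$, all in standard Borel spaces. A *context* $\theta=(u,e)$ is any pair of a previous observation $u$ and a target vector $e\in D\subseteq\{0,1\}^K$. We write $P_\theta$ for the law of the next observation and usually omit time indices.

Under $P_\theta$, the variables $C_1,\dots,C_K,N$ are independent. The law of $C_i$ depends only on $(u,e_i)$, and the law of $N$ is fixed. We assume that all $P_\theta$ have the same null sets.

**Factors.** A *variable* is a measurable function of $X$. We write $V\preceq W$ if $V$ is almost surely a function of $W$, and $V\sim W$ if this holds in both directions. A *factorization* of a variable $F$ is a finite or countable family of variables that are independent under every $P_\theta$ and whose tuple is equivalent to $F$. A *factor* is a member of a factorization of $X$, and the remaining members form a *complement* of it. A non-constant factor is *prime* if it has no factorization into two non-constant variables.

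**Models.** A *model* consists of an encoding $(Z_0,\dots,Z_K)\sim X$ and laws $Q_\theta$ for $X$, with the same null sets as $P_\theta$. Under $Q_\theta$, the blocks are independent and the law of $Z_j$ depends only on $(u,e_j)$, where $e_0=0$. This is the CITRIS prior with unlimited capacity. A model is *exact* if $Q_\theta=P_\theta$ for all $\theta$.

Target $i$ is *separated* if, for each $j\in\{0,\dots,K\}\setminus\{i\}$, there are $e,e'\in D$ with $e_j=e'_j$ and $e_i\ne e'_i$. This is the requirement of Lippe et al. that a target not be a function of another target.

## 3 Uniqueness of Minimal Causal Variables

We first make the question precise and give two counterexamples. We then introduce extremal factors and state the uniqueness results. All proofs are in Appendix A.

### 3.1 Least Causal Variables

A *split* of $C_i$ is a factorization $(V,W)$ of $C_i$ in which the law of $W$ does not depend on $e$. The parts $V$ and $W$ are the $s^{\mathrm{var}}$ and $s^{\mathrm{inv}}$ of Lippe et al. The split is *trivial* if $W$ is constant.

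**Definition 3.1.** A variable $V^*$ is the *least causal variable* of $C_i$ if it is the first part of a split and $V^*\preceq V$ for every split $(V,W)$.

Lippe et al. choose the split that maximizes the conditional entropy of $W$. For finite $C_i$, we have $H(W\mid\theta)=H(C_i\mid\theta)-H(V\mid\theta)$. Hence, if $V^*$ exists, the maximizers are exactly the splits with $V\sim V^*$. For continuous variables, Definition 3.1 expresses the same goal without a reference measure for the entropy.

### 3.2 Obstructions to Uniqueness in TRIS

Consider a single factor $C=(b,x)$, where $b\in\{0,1\}$ is a box and $x\in\mathbb R^2$ a position. The probability of $b=1$ is $1/2$ without intervention and $3/4$ with it. Given the new box $b$, the position follows

$$x^{t+1}\sim\mathcal N\big(M_b\,x^t,\ (1+b^t)\,\mathrm{Id}\big),\qquad M_0=\tfrac13\operatorname{diag}(2,1),\quad M_1=\tfrac13\operatorname{diag}(1,2).$$

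**Proposition 3.2.** *This factor has exactly two nontrivial splits, up to equivalence:*

$$V_\pm=\begin{cases}(0,\ 2x_1\mp x_2)&b=0\\(1,\ x_1\mp2x_2)&b=1,\end{cases}\qquad W_\pm=\begin{cases}x_1\pm2x_2&b=0\\2x_1\pm x_2&b=1.\end{cases}$$

*Neither of $V_+,V_-$ is a function of the other, and a symmetry of the process exchanges them. In particular, there is no least causal variable.*

Even when each factor has a least causal variable, the data may not determine it.

**Proposition 3.3.** *There is a TRIS with two factors, twenty states, positive transition probabilities, and $D=\{0,1\}^2$, with the following properties. Both factors have least causal variables, and that of $C_1$ is $C_1$ itself. Yet $C_1\not\preceq Z_1$ in every exact model that maximizes $H(Z_0\mid X^t)$.*

Thus, Theorem 3.3 of Lippe et al. (2022) needs a further assumption. Its proof treats competing solutions as reassignments of the invariant parts of the true factors. This is the step that fails in the example.

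### 3.3 Extremal Factors

Let $Y$ be a random element of $\mathbb R^{\mathbb N}$, with the product topology. Finite vectors are padded with zeros. We call $Y$ *bounded* if each coordinate is essentially bounded, and write $\operatorname{cs}(Y)$ for the closed convex hull of its support. We call $Y$ *extremal* if it is bounded and is almost surely an extreme point of $\operatorname{cs}(Y)$.

A *contrast* is a finite linear combination of constants and log-likelihood ratios $\log dP_\theta/dP_{\theta'}$. Contrasts are determined by the observed process.

**Definition 3.4.** A factor $F$ is *extremal* if $F\sim L$ for an extremal sequence $L=(L_1,L_2,\dots)$ of contrasts.

Intuitively, the evidence that one state gives about the context is never an average of the evidence given by other states. Section 6 verifies the condition for common dynamics.

**Theorem 3.5.** *Every extremal factor $F$ has a factorization into finitely or countably many primes with the following property. In any finite factorization of $X$, each of these primes is a function of exactly one block. Moreover, every factor $V\preceq F$ is equivalent to a tuple of these primes, so the prime factorization is unique.*

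We say that $C_i$ is *covered* if $C_i\preceq F$ for some extremal factor $F$. This factor may be $C_i$ itself, a group of causal factors, or the whole causal state. Nothing further is assumed about the rest of the system. A prime is *affected* if, for some $u$, its law depends on $e$.

**Theorem 3.6.** *A covered factor $C_i$ has a least causal variable $V_i^*$, namely the tuple of its affected primes.*

Neither half of extremality can be dropped. In Proposition 3.2, the contrasts determine the state and place it at an extreme point, but they are unbounded. In Proposition 3.3, they are bounded, determine the state, and place it on the boundary of their convex hull, but not always at an extreme point.

### 3.4 Sums of Independent Vectors

These results follow from two theorems that do not refer to causality. The first holds for all bounded laws.

**Theorem 3.7 (Minkowski refinement).** *Let $A_1,A_2,B_1,B_2$ be bounded, with $A_1$ independent of $A_2$ and $B_1$ independent of $B_2$. If $A_1+A_2$ and $B_1+B_2$ have the same law, then there are compact convex sets $\Gamma_{ij}$ such that*

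$$\operatorname{cs}(A_i)=\Gamma_{i1}+\Gamma_{i2},\qquad \operatorname{cs}(B_j)=\Gamma_{1j}+\Gamma_{2j}\qquad(i,j\in\{1,2\}).$$

The laws themselves need not have a common refinement, as the uniform laws on $\{0,3\}+\{0,1,2\}=\{0,1\}+\{0,2,4\}$ show. At extreme points, however, the refinement of the convex sets passes to the random vectors.

**Theorem 3.8 (Unique decomposition).** *Let $Y$ be extremal. Then $Y-\mathbb EY=\sum_kU_k$ for an at most countable family of independent, centered, nonzero functions $U_k$ of $Y$, with the following property. Whenever $Y=A_1+\dots+A_m$ with independent terms, there is a partition $J_1,\dots,J_m$ of the indices such that*

$$A_j-\mathbb EA_j=\sum_{k\in J_j}U_k,$$

*and $U_k$ is a function of $A_j$ for each $k\in J_j$.*

## 4 Learning Minimal Causal Variables

Unique factorization gives the identifiability guarantee intended for CITRIS.

**Theorem 4.1.** *Suppose that $C_i$ is covered and target $i$ is separated. Then $V_i^*\preceq Z_i$ in every exact model.*

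*If the assumptions hold for all $i\geq1$, then some exact model has $Z_i\sim V_i^*$ for all $i\ge1$. When $X$ is finite, these are precisely the exact models that maximize $H(Z_0\mid X^t)$.*

In particular, every other block is independent of $V_i^*$ given the context.

A trained model is only approximately exact, and a sequence of measurable encoders need not converge to an encoder. The conclusion is nevertheless stable.

**Theorem 4.2.** *Suppose that $C_i$ is covered and target $i$ is separated. Let $(Z^n,Q^n)$ be models with $Q^n_\theta\to P_\theta$ in total variation for each $\theta$. Then, for every $\theta$ and every bounded function $f$ of $V_i^*$,*

$$\mathbb E_\theta\Big[\big(f-\mathbb E_\theta[f\mid Z_i^n]\big)^2\Big]\longrightarrow0.$$

Hence, the best predictor of any non-constant bounded feature of $V_i^*$ from the block $Z_i^n$ has an $R^2$ score tending to one.

## 5 Related Work

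Minimal causal variables were introduced by Lippe et al. (2022) and reused for instantaneous effects by Lippe et al. (2023a). To our knowledge, their existence and uniqueness have not been examined. BISCUIT (Lippe et al., 2023b) considers unknown targets, but for scalar variables under conditions on derivatives. Nonlinear ICA and its subspace extensions also rely on smoothness and sufficient variability (Hyvärinen et al., 2019; Khemakhem et al., 2020; Setlur et al., 2020). Irreducible blocks have been identified under linear mixing (Gutch & Theis, 2012) and under structural assumptions on a smooth decoder (Matthes et al., 2025). Recently, Acartürk et al. (2026) identified an intervened block when the interventional score differences span it.

Our condition does not contain all of these settings, but it reaches cases that they leave open. It compares all measurable factorizations, and it treats discrete and continuous states together. It also identifies variables of arbitrary dimension from an intervention whose score differences have rank one (Section 6.2).

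A second line of work is the arithmetic of probability laws, where unique factorization is known to fail (Linnik & Ostrovskii, 1977). Proposition 3.3 adapts the classical two factorizations of $1+x+\dots+x^5$ (Krasner & Ranulac, 1937). Proposition 3.2 is related to the non-uniqueness of maximal ancillaries (Basu, 1959) and to the absence of infima among positive matrices (Kadison, 1951).

For finitely supported laws, Theorem 3.7 follows from unique factorization of polynomials and additivity of Newton polytopes (Ostrowski, 1975). Our proof replaces polynomials by zero sets of Laplace transforms. It uses scaling limits of plurisubharmonic functions and the convexity argument behind the Plancherel–Pólya theorem (Hörmander, 1983, Ch. 16; Sigurdsson, 1986). We are not aware of earlier statements of Theorem 3.7 for general laws, or of Theorem 3.8. Analogous decomposition theorems exist for metric spaces and metric measure spaces (Foertsch & Lytchak, 2008; Evans & Molchanov, 2017).

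## 6 Examples

### 6.1 Verifying Extremality

**Proposition 6.1.** *A factor $F$ is extremal in each of the following cases.*

*(a) $F$ takes values in a compact metric space, and each point is the unique maximizer of some contrast that is a continuous function of $F$.*

*(b) $F$ takes values in a group $G$, and there are contexts $(\theta_g)_{g\in G}$ under which $F$ has Haar density $c\mapsto q(g^{-1}c)$ while a complement of $F$ has a fixed law. Here, $q$ is positive and continuous, and either*

- *$G$ is compact and metrizable, and $q(\,\cdot\,a)\neq q$ for all $a\neq1$; or*
- *$G=\mathbb R^d$, $q$ is $C^2$, $\nabla\log q$ is bounded, and $\nabla^2\log q$ vanishes at infinity.*

*(c) $F$ is a tuple of extremal members of one factorization of $X$.*

The contexts in (b) exist whenever the passive dynamics are $C^{t+1}=\mu(C^t)\,\varepsilon$ on a product of groups, with surjective drift $\mu$ and independent noise blocks. This includes hues, rotations in $SO(3)$, categorical variables with uniform jumps, and positions with Student-$t$ noise.

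Case (a) needs no group structure. It includes truncated Gaussians whose mean and scale can be varied, since $-|c-m|^2$ is then a contrast. It also includes von Mises–Fisher transitions on the sphere $S^d$, for which $d+1$ contrasts suffice.

### 6.2 Coupled Angles

For angles, uniqueness forces every measurable split to be linear.

**Corollary 6.2.** *Let $C_i=\mu(u,e_i)+\varepsilon$ be an extremal factor on the torus $\mathbb T^d$. Suppose that $\varepsilon$ has a positive density depending only on $e_i$, and that each $\mu(\cdot,e_i)$ is surjective. Then there is a matrix $M\in GL_d(\mathbb Z)$ such that the primes of $C_i$ are groups of coordinates of $MC_i$.*

As an illustration, let $C^{t+1}=C^t+\varepsilon$ on $\mathbb T^d$, with noise density proportional to

$$\exp\Big((1+e)\cos\varepsilon_1+\alpha\sum_{k=2}^d\cos\varepsilon_k+\sum_{k=1}^{d-1}\cos(\varepsilon_k-\varepsilon_{k+1})\Big).$$

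The frequencies in the exponent generate $\mathbb Z^d$, so Proposition 6.1(b) applies. For every $\alpha$, the likelihood ratios of the intervention depend only on the first angle, and together they determine it. If $\alpha=0$, the consecutive differences form an invariant complement, so the least causal variable is the first angle.

Now let $\alpha\ne0$. By Corollary 6.2, a split gives a decomposition $\mathbb Z^d=\Lambda\oplus\Lambda'$. The log-density is additive across the split, so every frequency in the exponent lies in $\Lambda\cup\Lambda'$. These frequencies include all coordinate vectors and their consecutive differences, which forces them into the same summand. The least causal variable therefore consists of all $d$ angles. Theorem 4.1 identifies it, although the intervention directly reveals only one of them.

## 7 Conclusion

The uniqueness of minimal causal variables is a question of unique factorization. It fails in general, and it holds when bounded log-likelihood ratios place the states at extreme points. In that case, the CITRIS prior identifies the minimal causal variables under soft interventions and arbitrary measurable encoders.

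Extremality is sufficient but not necessary. It does not cover Gaussian noise on $\mathbb R^d$ for the factor being identified, and Theorem 4.2 gives no rate. Future work could classify the ambiguities of unbounded processes and make the stability result quantitative.

# Appendix

## A Proofs

### A.1 Preliminaries

We use two elementary facts about variables.

**(F1) Additivity.** For a finite factorization $(Z_j)$ of $X$, each likelihood ratio is the product of the likelihood ratios of the blocks. Hence, each contrast is a sum of functions of single blocks. If only one block changes its law between two contexts, their likelihood ratio is a function of that block.

**(F2) Cancellation.** Suppose that $V,W$ are independent, $F\preceq V$, $F'\preceq W$, and $V\preceq(F,F')$. Then $V\sim F$. Indeed, given $F$, the variable $V$ is both a function of $F'$ and independent of it.

**Lemma A.1.** *Let $\Gamma=\Gamma_1+\dots+\Gamma_m$ be a sum of compact convex subsets of $\mathbb R^{\mathbb N}$. Each extreme point $y$ of $\Gamma$ has a unique representation $y=\sum_jy_j$ with $y_j\in\Gamma_j$. The point $y_j$ is extreme in $\Gamma_j$ and depends continuously on $y$.*

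*Consequently, if an extremal $Y$ is a finite sum of independent terms, then each term is extremal and is a function of $Y$.*

*Proof.* If also $y=\sum_jy'_j$, then both points $y\pm(y'_j-y_j)$ lie in $\Gamma$, so $y_j=y_j'$. If $y_j\pm d\in\Gamma_j$, then $y\pm d\in\Gamma$, so $d=0$. Continuity follows from uniqueness and compactness. Finally, independent terms of a bounded sum are bounded, and their convex supports add. ∎

We also use the following standard results. We abbreviate plurisubharmonic as psh, and exclude the constant $-\infty$.

**(P1)** A sequence of psh functions on $\mathbb C^n$ that vanish at the origin and are locally uniformly bounded above has a subsequence converging in $L^1_{\rm loc}$ to a psh function $\psi$. Along it, the pointwise upper limit is at most $\psi$ everywhere (Hörmander, 1983, Thm. 4.1.9). Equalities and inequalities between psh functions that hold almost everywhere hold everywhere.

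**(P2)** For a nonzero entire function $\Phi$, the Poincaré–Lelong formula gives $dd^c\log|\Phi|=\sum_S\operatorname{ord}_S(\Phi)[S]$. The sum is locally finite and runs over irreducible hypersurfaces, and each $[S]$ is a closed positive current. Every closed positive $(1,1)$-current on $\mathbb C^n$ equals $dd^cv$ for a psh function $v$, unique up to the real part of an entire function. Positive currents with locally uniformly bounded mass have weakly convergent subsequences (Lelong & Gruman, 1986, Chs. 2–3).

**(P3)** A subharmonic function of at most linear growth on a quadrant is bounded above if it is bounded above on the boundary. A subharmonic function that is bounded above on a half-plane or strip, and is nonpositive on the boundary, is nonpositive inside (Phragmén–Lindelöf; Ransford, 1995, §2.3).

### A.2 Proof Outline

The proof has three steps.

1. We divide the zeros of the Laplace transform into four classes. After averaging over scales, each class defines a support function. This gives Theorem 3.7.
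2. For an extremal vector, we transfer this refinement to independent summands and decompose the vector into atoms. This gives Theorem 3.8.
3. We apply the decomposition to contrasts and obtain Theorems 3.5, 3.6, and 4.1.

The remaining subsections treat approximate models, the examples, and the counterexamples.

### A.3 Step 1: Refining the Convex Supports

Call a compact convex set *normalized* if each coordinate has minimum zero on it. Sums of normalized sets are normalized, and normalized sets that are translates of each other are equal.

Let $p_i$ and $q_j$ be the coordinatewise essential infima of $A_i$ and $B_j$. Since $p_1+p_2=q_1+q_2$, we may subtract them and assume that all four convex supports are normalized. To return to the original problem, translate $\Gamma_{11},\Gamma_{12},\Gamma_{21},\Gamma_{22}$ by $0,\ p_1,\ q_1,\ p_2-q_1$, respectively.

We first consider vectors in $\mathbb R^n$.

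**Dividing the zeros.** For each of the four vectors $Y$, let $\Phi_Y(w)=\mathbb E\exp(w\cdot Y)$ for $w\in\mathbb C^n$, and let $h_Y$ be the support function of $\operatorname{cs}(Y)$. The function $\Phi_Y$ is entire, with $\Phi_Y(0)=1$ and $\Phi_Y(\bar w)=\overline{\Phi_Y(w)}$. Moreover,

$$\log|\Phi_Y(w)|\le h_Y(\operatorname{Re}w),\qquad \lim_{t\to\infty}t^{-1}\log\Phi_Y(tx)=h_Y(x)\quad(x\in\mathbb R^n).\tag{1}$$

By assumption, $\Phi_{A_1}\Phi_{A_2}=\Phi_{B_1}\Phi_{B_2}$. Along an irreducible hypersurface $S$, the four orders of vanishing therefore satisfy $a_1+a_2=b_1+b_2$. Set

$$m_{11}=\min(a_1,b_1),\quad m_{12}=a_1-m_{11},\quad m_{21}=b_1-m_{11},\quad m_{22}=\min(a_2,b_2).$$

This nonnegative matrix has row sums $a_i$ and column sums $b_j$. By (P2), there are psh functions $f_{ij}$ with $dd^cf_{ij}=\sum_Sm_{ij}(S)[S]$. Writing $\equiv$ for equality up to a pluriharmonic function, we obtain

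$$f_{i1}+f_{i2}\equiv\log|\Phi_{A_i}|,\qquad f_{1j}+f_{2j}\equiv\log|\Phi_{B_j}|.\tag{2}$$

**Averaging over scales.** For a psh function $f$, define the psh functions

$$f_t(w)=\frac{f(tw)}t,\qquad \langle f\rangle_R=\frac1{\log R}\int_1^Rf_t\,\frac{dt}t .$$

By (1) and (P1), there is a sequence $R\to\infty$ along which each $\langle\log|\Phi_Y|\rangle_R$ converges to a psh function $\psi_Y$. These limits satisfy

$$\psi_Y(w)\le h_Y(\operatorname{Re}w),\qquad\psi_Y(\bar w)=\psi_Y(w),\qquad\psi_Y=h_Y\ \text{ on }\mathbb R^n.\tag{3}$$

The last identity combines the first inequality with the limit in (1) and the pointwise bound in (P1).

By (1) and Jensen's formula, the mass of $dd^c(\log|\Phi_Y|)_t$ on any fixed ball is bounded uniformly in $t$. By (2) and positivity, so is the mass of $dd^c(f_{ij})_t$. Passing to a subsequence, $dd^c\langle f_{ij}\rangle_R$ converges to $dd^cv_{ij}$ for a psh function $v_{ij}$.

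For fixed $s>0$, we have

$$(\langle f_{ij}\rangle_R)_s-\langle f_{ij}\rangle_R=\frac1{\log R}\Big(\int_R^{sR}-\int_1^s\Big)(f_{ij})_t\,\frac{dt}t .$$

By the mass bound, $dd^c$ of the right-hand side tends to zero. Hence,

$$v_{i1}+v_{i2}\equiv\psi_{A_i},\qquad v_{1j}+v_{2j}\equiv\psi_{B_j},\qquad v_{ij}(s\,\cdot)\equiv s\,v_{ij}.\tag{4}$$

By (P1), these relations hold at every point. Replacing $v_{ij}(w)$ by $\frac12(v_{ij}(w)+v_{ij}(\bar w))$ preserves them, so we may assume that each $v_{ij}$ is invariant under conjugation.

**Making the potentials homogeneous.** Fix $v=v_{ij}$. Write $v(2w)-2v(w)=\operatorname{Re}\sum_kG_k(w)$, where the series is the homogeneous expansion of an entire function. Subtract from $v$ the real part of the entire function $\sum_{k\neq1}G_k/(2^k-2)$. This preserves (4) and conjugation invariance, and leaves

$$v(2w)-2v(w)=\operatorname{Re}G_1(w).\tag{5}$$

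Fix $x\in\mathbb R^n\setminus\{0\}$ and consider

$$\zeta\longmapsto\psi_{A_i}(\zeta x)-h_{A_i}(x\operatorname{Re}\zeta).$$

This function is subharmonic on each of the half-planes $\operatorname{Re}\zeta>0$ and $\operatorname{Re}\zeta<0$. By (3), it is nonpositive and vanishes at $\pm1$. By the maximum principle, it vanishes on both half-planes. Thus, $\psi_{A_i}(\zeta x)$ is harmonic off the imaginary axis.

By (4), neither $v_{i1}(\zeta x)$ nor $v_{i2}(\zeta x)$ is identically $-\infty$, and their Riesz measures add up to that of $\psi_{A_i}(\zeta x)$. So the Riesz measure $\rho$ of $v(\zeta x)$ is carried by the imaginary axis. It is invariant under conjugation, and (4) gives $\rho(sE)=s\rho(E)$ for all $s>0$. Therefore, $\rho$ is a multiple of length measure on that axis, and

$$v(\zeta x)=c\,|\operatorname{Re}\zeta|+H(\zeta)$$

with $H$ harmonic on $\mathbb C$.

Expand $H=\sum_kH_k$ into homogeneous harmonic polynomials. Equation (5) becomes

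$$\sum_k(2^k-2)H_k(\zeta)=\operatorname{Re}\big(\zeta G_1(x)\big).$$

Comparing degrees gives $H_k=0$ for $k\ne1$. By conjugation invariance,

$$v(\zeta x)=c\,|\operatorname{Re}\zeta|+c'\operatorname{Re}\zeta.\tag{6}$$

In particular, $v$ is finite on $\mathbb R^n$ and zero on $\mathrm i\mathbb R^n$.

For $s>0$, the function $v(sw)-sv(w)$ is the real part of an entire function. By (6), it vanishes on every line $\mathbb Cx$ with $x$ real. The entire function is then constant on these lines, hence on $\mathbb R^n$, and hence everywhere. So $v(sw)=sv(w)$ on $\mathbb C^n$. By upper semicontinuity, $v(w)\le\kappa|w|$ for some constant $\kappa$.

**Convexity.** Fix real $x,y$ and put $g(\zeta)=v(\zeta x+\mathrm iy)$. This subharmonic function has at most linear growth and vanishes on the imaginary axis. By homogeneity and upper semicontinuity,

$$\limsup_{t\to\infty}g(t)/t=\limsup_{t\to\infty}v(x+\mathrm iy/t)\le v(x).$$

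For $\epsilon>0$, apply (P3) to $g(\zeta)-(v(x)+\epsilon)\operatorname{Re}\zeta$, first on the two right quadrants and then on the right half-plane. It follows that this function is nonpositive there. Taking $\zeta=1$ and letting $\epsilon\to0$ gives

$$v(x+\mathrm iy)\le v(x).\tag{7}$$

Now fix real $x_0,x_1$. By (7), the subharmonic function

$$v\big((1-\zeta)x_0+\zeta x_1\big)-(1-\operatorname{Re}\zeta)\,v(x_0)-(\operatorname{Re}\zeta)\,v(x_1)$$

is bounded above on the strip $0\le\operatorname{Re}\zeta\le1$ and nonpositive on its boundary. By (P3), it is nonpositive for $\zeta\in[0,1]$.

Thus, $v_{ij}$ is finite, convex, and positively homogeneous on $\mathbb R^n$. It is therefore the support function of a compact convex set $\Gamma_{ij}$. By (3) and (4), the differences $v_{i1}+v_{i2}-h_{A_i}$ and $v_{1j}+v_{2j}-h_{B_j}$ are smooth on $\mathbb R^n$. Being positively homogeneous, they are linear. So the required identities hold up to translation, and they hold exactly once we normalize each $\Gamma_{ij}$.

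**Infinitely many coordinates.** Apply this result to the first $n$ coordinates, and pad the normalized sets $\Gamma^n_{ij}$ with zeros. They all lie in the compact metrizable box whose $k$-th side runs from zero to the essential supremum of the $k$-th coordinate of $A_1+A_2$. Along a subsequence, they converge in the Hausdorff metric to compact convex sets. The truncations of $\operatorname{cs}(Y)$ converge to $\operatorname{cs}(Y)$, and Minkowski addition is continuous. The identities pass to the limit, which proves Theorem 3.7. ∎

### A.4 Step 2: Decomposing an Extremal Vector

Assume that $Y$ is extremal and centered. A *component* of $Y$ is a centered vector $A$ that is independent of $Y-A$. By Lemma A.1, a component is extremal and is a function of $Y$. It follows that a component of a component of $Y$ is a component of $Y$.

**Lemma A.2.** *If $A$ and $B$ are components of $Y$, then $A=A'+A''$, where $A'$ is a component of both $A$ and $B$, and $A''$ is a component of both $A$ and $Y-B$.*

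*Proof.* Apply Theorem 3.7 to $(A,Y-A)$ and $(B,Y-B)$. Since $\operatorname{cs}(Y)=\sum_{i,j}\Gamma_{ij}$, Lemma A.1 gives a unique representation $Y=\sum_{i,j}Y_{ij}$ with $Y_{ij}\in\Gamma_{ij}$.

Uniqueness in $\operatorname{cs}(A)+\operatorname{cs}(Y-A)$ gives $A=Y_{11}+Y_{12}$. As $A$ is extreme in $\Gamma_{11}+\Gamma_{12}$, both terms are functions of $A$. In the same way, $Y_{21},Y_{22}$ are functions of $Y-A$, the terms $Y_{11},Y_{21}$ are functions of their sum $B$, and $Y_{12},Y_{22}$ are functions of their sum $Y-B$.

The two rows of $(Y_{ij})$ are thus independent, and so are the two entries within each row. Hence, all four entries are independent. Take $A'$ and $A''$ to be $Y_{11}$ and $Y_{12}$ after centering. ∎

**Width.** Let $\omega(A)$ be the sum over coordinates of the essential supremum minus the essential infimum. After rescaling the coordinates, we may assume $\omega(Y)\le1$. Width is additive over independent sums, and a centered vector satisfies $\|A\|_{\ell^2}\le\omega(A)$ almost surely.

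Suppose that each $A_m$ is a component of $Y-A_1-\dots-A_{m-1}$. Then $\sum_m\omega(A_m)\le1$, so $\sum_mA_m$ converges uniformly. At every finite stage, the chosen terms and the remainder are independent. Passing to the limit, the terms $A_m$ and the final remainder $Y-\sum_mA_m$ are independent.

**Atoms.** An *atom* is a nonzero component whose only components are zero and itself. By Lemma A.2, an atom is a component of $B$ or of $Y-B$, for every component $B$. Thus, after one atom is subtracted from $Y$, every other atom is a component of the remainder. The argument can then be repeated inside that remainder.

Distinct atoms are therefore independent, and their widths sum to at most one. So there are at most countably many atoms $U_k$, and $R=Y-\sum_kU_k$ is independent of them. The vector $R$ has no atoms, since an atom of $R$ would be some $U_k$ and also a function of $R$.

We claim that $R=0$. Every nonzero component of $R$ splits into two nonzero components, so it has nonzero components of arbitrarily small width. Fix $\epsilon>0$. Successively choose a component $A_m$ of $R-A_1-\dots-A_{m-1}$ whose width is at most $\epsilon$ and at least half the supremum of such widths.

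The final remainder is a component of every earlier remainder. If it were nonzero, it would have a component of some width $\delta\in(0,\epsilon]$. Then $\omega(A_m)\ge\delta/2$ for all $m$, which is impossible. Hence, $R=\sum_mA_m$, and

$$\mathbb E\|R\|_{\ell^2}^2=\sum_m\mathbb E\|A_m\|_{\ell^2}^2\le\epsilon\sum_m\omega(A_m)\le\epsilon .$$

Thus, $R=0$ and $Y=\sum_kU_k$.

Finally, let $Y=A_1+\dots+A_m$ with independent terms. Applying the result to $A_j-\mathbb EA_j$ writes it as the sum of its own atoms. These are atoms of $Y$ and functions of $A_j$. By independence, no atom occurs for two values of $j$. By additivity of width, none is omitted. This proves Theorem 3.8. ∎

### A.5 Step 3: Deriving the Causal Theorems

**Proof of Theorem 3.5.** Let $L\sim F$ be an extremal sequence of contrasts. Fix one context and let $(U_k)$ be the atoms of $L$ under its law. Their tuple is equivalent to $F$.

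Let $(Z_j)$ be any finite factorization of $X$. By (F1), $L=\sum_jA_j$ with $A_j\preceq Z_j$. By Theorem 3.8, each atom is a function of one block, and by independence this block is unique.

Put two atoms in the same class if they belong to the same block in every finite factorization of $X$. Let $(\Pi_l)$ be the tuples formed by these classes. By construction, each $\Pi_l$ is a function of exactly one block of any finite factorization.

The variables $\Pi_l$ are independent under every $P_\theta$. Indeed, any finite collection of at least two classes is divided by some factorization of $X$ into at least two nonempty groups. These groups are independent under every $P_\theta$, and induction applies within each group. Together with a complement of $F$, the $\Pi_l$ therefore form a factorization of $X$.

A factorization of $\Pi_l$ into two parts extends to a finite factorization of $X$. One of the two parts must then determine $\Pi_l$, so the other is constant. Hence, $\Pi_l$ is prime.

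Finally, let $V\preceq F$ be a factor with complement $W$. Each prime is a function of $V$ or of $W$. By (F2), $V$ is equivalent to the tuple of the former. ∎

**Proof of Theorem 3.6.** By Theorem 3.5, $C_i$ is a tuple of primes. The unaffected ones are independent and have laws that do not depend on $e$. Their tuple $W_i^*$ therefore gives a split $(V_i^*,W_i^*)$.

Let $(V,W)$ be any split. Each prime of $C_i$ is a function of $V$ or of $W$. An affected prime cannot be a function of $W$, so $V_i^*\preceq V$. ∎

**Proof of Theorem 4.1.** Let $\Pi$ be an affected prime of $C_i$. Choose $u$ at which its laws for $e_i=0$ and $e_i=1$ differ. An exact model is a factorization of $X$, so $\Pi\preceq Z_j$ for some $j$.

If $j\ne i$, choose $e,e'\in D$ with $e_j=e_j'$ and $e_i\ne e_i'$. Then $Z_j$ has the same law under $(u,e)$ and $(u,e')$, while $\Pi$ does not. This contradiction proves $V_i^*\preceq Z_i$.

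If the assumptions hold for all $i$, then $Z_i=V_i^*$ and $Z_0=(W_1^*,\dots,W_K^*,N)$ define an exact model. For finite $X$, every exact model satisfies

$$H(Z_0\mid X^t)=H(X\mid\theta)-\sum_{i\ge1}H(Z_i\mid\theta)\le H(X\mid\theta)-\sum_{i\ge1}H(V_i^*\mid\theta).$$

Since the laws $P_\theta$ share their null sets, equality holds exactly when $Z_i\sim V_i^*$ for all $i\ge1$. ∎

### A.6 Approximate Models

We prove Theorem 4.2. Let $F\succeq C_i$ be extremal, with contrasts $L$ and complement $F'$. Fix a context $\theta_0$. It suffices to show that every subsequence has a further subsequence along which the conclusion holds under $P_{\theta_0}$.

**Tightness.** Let $\lambda^n_{j,\theta}$ be the log-likelihood ratio of $Z_j^n$ between $Q^n_\theta$ and $Q^n_{\theta_0}$. Convergence in total variation gives

$$\sum_j\lambda^n_{j,\theta}\longrightarrow\log\frac{dP_\theta}{dP_{\theta_0}}\quad\text{in probability}.$$

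Markov's inequality gives $Q^n_{\theta_0}(\lambda^n_{j,\theta}>t)\le \exp(-t)$. The terms have tight upper tails and a tight sum, so each term is tight.

Take the same linear combinations that define $L$, assigning constants to block $0$. This gives tight sequences $A_j^n\preceq Z_j^n$ in $\mathbb R^{\mathbb N}$ with $\sum_jA_j^n\to L$ in probability.

**Convergence in probability.** Along a subsequence, $(L,A^n_0,\dots,A^n_K)$ converges in law. The limit is the same under $P_{\theta_0}$ and under $Q^n_{\theta_0}$, so its last $K+1$ entries are independent and sum to its first entry. By Lemma A.1, the limit is the law of $(L,\phi_0(L),\dots,\phi_K(L))$ for measurable maps $\phi_j$.

Let $d$ be a bounded metric on $\mathbb R^{\mathbb N}$. For every continuous map $\phi$,

$$\mathbb E\,d(A_j^n,\phi(L))\longrightarrow\mathbb E\,d(\phi_j(L),\phi(L)).$$

By Lusin's theorem, the right-hand side can be made arbitrarily small. Hence, $A^n_j\to A_j:=\phi_j(L)$ in probability under $P_{\theta_0}$, and thus under every $P_\theta$.

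**The limiting factorization.** Since $Q_\theta^n\to P_\theta$ in total variation, the $A_j$ are independent under every $P_\theta$, and the law of $A_j$ depends only on $(u,e_j)$. Their tuple is equivalent to $L$. So $(A_0,\dots,A_K,F')$ is a factorization of $X$.

No prime of $C_i$ is a function of $F'$. The argument for Theorem 4.1 now gives $V_i^*\preceq A_i$. Approximate $f$ in $L^2$ by $g(A_i)$, with $g$ bounded and continuous. Then $g(A_i^n)$ is a function of $Z^n_i$ and converges to $g(A_i)$ in $L^2$. The claim follows because conditional expectation is the best $L^2$ predictor. ∎

### A.7 Proofs for the Examples

**Proof of Proposition 6.1.** (a) Let $L$ list a countable, uniformly dense subset of the contrasts that are continuous functions of $F$. The map $c\mapsto L(c)$ is continuous and injective. Every point in the closed convex hull of its image has the form $\int L\,d\nu$ for a probability measure $\nu$.

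If $L(c)$ is the midpoint of two such points, then $\frac12(\nu+\nu')$ and $\delta_c$ give the same integral to every continuous contrast of $F$. Using a contrast uniquely maximized at $c$, we get $\nu=\nu'=\delta_c$. So $L(c)$ is extreme.

(b) Consider the continuous functions on $G$ modulo constants, with locally uniform convergence. Let $\varphi(c)$ be the class of $g\mapsto\log q(g^{-1}c)$.

The map $\varphi$ is injective. If $\varphi(c)=\varphi(c')$, then $q(\,\cdot\,c^{-1}c')$ is a multiple of $q$, and integration shows that the multiple is one. This forces $c=c'$, by assumption for compact $G$ and by integrability for $\mathbb R^d$.

The family $\varphi(G)$ is equicontinuous, so its closed convex hull $\Gamma$ is compact. By Milman's converse to the Krein–Milman theorem, the extreme points of $\Gamma$ lie in the closure of $\varphi(G)$. For compact $G$, this closure is $\varphi(G)$. For $G=\mathbb R^d$, the additional points are affine functions, since the Hessian vanishes at infinity. They cannot exhaust the extreme points, because Krein–Milman would then make $\log q$ affine.

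In both cases, some $\varphi(c)$ is extreme. Translations act linearly on $\Gamma$ and transitively on $\varphi(G)$, so every $\varphi(c)$ is extreme.

Choose a dense sequence $(g_m)$ in $G$. The map $f\mapsto(f(g_m)-f(1))_m$ is linear, continuous, and injective. It sends $\varphi(F)$ to the contrasts $(\log dP_{\theta_{g_m}}/dP_{\theta_1})_m$. This sequence is therefore extremal and equivalent to $F$.

(c) Concatenate the sequences of contrasts. A tuple of extreme points is extreme in the product of the convex supports, and hence in every convex subset that contains it. ∎

**Proof of Corollary 6.2.** Translations of $\mathbb T^d$ permute the possible laws of $C_i$. They therefore preserve factorizations of $C_i$ and, by Theorem 3.5, permute its primes.

For a prime $\Pi$, let $H_\Pi\subseteq L^2(\mathbb T^d)$ be the closed subspace of functions of $\Pi$. Its stabilizer is a closed subgroup of at most countable index. By Baire's theorem it is open, and by connectedness it is all of $\mathbb T^d$. So $H_\Pi$ is translation invariant and is spanned by the characters it contains. These form a subgroup $\Lambda_\Pi\subseteq\mathbb Z^d$.

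The sum of these subgroups is direct, since a character belonging to one of them and to the sum of the others is independent of itself. The sum is all of $\mathbb Z^d$. Otherwise, a nonzero translation would leave every function of every prime unchanged, and the primes would not determine $C_i$. Take bases of the $\Lambda_\Pi$ as the rows of $M$. ∎

### A.8 Non-Uniqueness without Extremality

**Proof of Proposition 3.2.** In each box, the linear forms defining $V_\pm$ and $W_\pm$ are orthogonal. In both boxes, $W_\pm$ is Gaussian with mean $\frac23(x_1^t\pm x_2^t)$ and variance $5(1+b^t)$. Hence, both pairs are splits. The forms defining $V_+$ and $V_-$ are linearly independent, so neither variable determines the other. The reflection $x_2\mapsto-x_2$ preserves the dynamics and exchanges them.

Conversely, let $(V,W)$ be any split. By (F1), $V$ determines the likelihood ratio of the intervention, and hence $b$. Comparing the past positions $x^t$ and $-x^t$ shows that the coordinates of $y=M_bx$ are contrasts. Thus, $y=a+a'$ with $a\preceq V$ and $a'\preceq W$.

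Work in a context with $x^t=0$ and $b^t=0$. Given $b$, the terms $a,a'$ are independent, and their sum has law $\mathcal N(0,M_b^2)$. By Cramér's theorem, independent summands of a Gaussian vector are Gaussian (Linnik & Ostrovskii, 1977). Center $a'$ and let $\Sigma$ be its covariance, which does not depend on $b$. Since $a'$ is a function of $(b,y)$,

$$a'=\mathbb E[a'\mid b,y]=\Sigma M_b^{-2}y,\qquad\text{and so}\qquad\Sigma=\Sigma M_b^{-2}\Sigma\quad(b=0,1).$$

If $\Sigma=0$, then $V$ determines $(b,y)$ and the split is trivial. If $\Sigma$ were invertible, it would equal both $M_0^2$ and $M_1^2$. In the remaining case, $\Sigma=zz^\top$ with $z^\top M_b^{-2}z=1$ for both $b$. These two equations force $z$ to be proportional to $(1,\pm1)$. Substituting gives $a'\sim W_\pm$ and $(b,a)\sim V_\pm$. By (F2), $V\sim V_\pm$ and $W\sim W_\pm$. ∎

In this example, comparing the two values of $b^t$ at $x^t=0$ shows that $|x|^2$ is also a contrast. The vector $(b,y,|x|^2)$ ranges over two elliptic paraboloids in parallel hyperplanes. All of their points are extreme in the closed convex hull, so only boundedness fails.

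**Proof of Proposition 3.3.** Let $r\ge2$ be any non-constant function of the previous state. Take $X=(C_1,C_2)$, with

$$C_1=(b,k)\in\{(0,0),(0,1),(1,0),(1,1),(1,2)\},\qquad P_\theta(b,k)\propto2^{e_1b}\,r^k,$$

$$C_2=(j,d)\in\{0,1\}^2,\qquad P_\theta(j,d)\propto r^{3j}\,2^{e_2d}.$$

The factor $C_1$ has five states, all of positive probability. In any split, one part is therefore constant. The first part cannot be constant, so $V_1^*\sim C_1$. For $C_2$, the pair $(d,j)$ is a split, and every first part determines $d$ by (F1). So $V_2^*\sim d$.

Put $n=k+3j$. It ranges over $\{0,1,3,4\}$ when $b=0$ and over $\{0,\dots,5\}$ when $b=1$. There is a unique representation $n=k'+j'$ with $j'\in\{0,1\}$ and

$$(b,k')\in\{(0,0),(0,3),(1,0),(1,2),(1,4)\}.$$

The probability of a state is proportional to $r^{j'}\cdot2^{e_1b}r^{k'}\cdot2^{e_2d}$. Hence, $Z_0=j'$, $Z_1=(b,k')$, and $Z_2=d$ form an exact model. Since

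$$P_\theta(j=0)=\frac1{1+r^3}<\frac1{1+r}=P_\theta(j'=0)<\frac12,$$

we have $H(j'\mid X^t)>H(j\mid X^t)$.

In every exact model, $d\preceq Z_2$ by (F1). If also $C_1\preceq Z_1$, then

$$H(Z_0\mid X^t)\le H(X\mid\theta)-H(C_1\mid\theta)-H(d\mid\theta)=H(j\mid X^t).$$

Such a model does not maximize the entropy. ∎

The contrasts of this process are the affine functions of $(b,n,d)$. They are bounded and determine the state, but $(1,1,0)$ is the midpoint of $(1,0,0)$ and $(1,2,0)$. Moreover, the factors $(b,k')$ and $(j',d)$ define a second TRIS with the same observations and a different least causal variable. So no other selection rule could identify that variable either.
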